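# A Convergent Deterministic Method for Firing Rate Networks with Correlated Inputs and Arbitrary Coupling of Bounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recordings from many neurons at once call for models that predict the statistics of cells and cell pairs from a given wiring diagram. The usual alternatives to Monte Carlo simulation are closures whose error is uncontrolled, or controlled only for special kinds of wiring. Here we give a deterministic method for noisy firing rate networks that reaches any prescribed accuracy, averaged over cells, with a number of matrix multiplications independent of the network size $N$. The coupling need not be sparse, symmetric or random. We assume bounded cell parameters, bounded Lipschitz transfer functions, and an input covariance with only a bounded number of large eigenvalues. The method gives stationary statistics when the gain is below one by a fixed margin, and statistics at bounded times for any bounded gain. Its cost grows extremely fast with the accuracy. For analytic transfer functions and input covariances of bounded norm, a second method gives every individual mean and covariance to within $\epsilon$ in time $\exp O(\log^7(N/\epsilon))$. Above gain one the stationary problem is NP-hard. No closure of fixed order that ignores cell labels can match the first guarantee, even at weak coupling.

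## I. INTRODUCTION

Thousands of neurons can now be recorded together, and the wiring of some circuits is known in detail. To compare the two, one must pass from a specific heterogeneous network to the mean activity of its cells and the covariances of its pairs. Monte Carlo simulation does this by sampling. Theorists have long sought a deterministic route.

Barreiro and Ly [1] proposed one for Wilson–Cowan networks [2] driven by correlated noise. They treat each pair of activities as Gaussian and solve for the statistics by matrix products and entrywise operations. In their simulations the error grew with the coupling but changed little with network size. The method has no error bound and no parameter that lowers the error, and they left open whether a higher order closure would do better. A closure on $k$ cells has about $N^k$ unknowns, so this way of gaining accuracy raises the exponent of $N$.

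We show that the exponent need not rise. Call the *gain* the spectral norm of the coupling matrix when the transfer functions are scaled to unit maximal slope. Suppose that the cell parameters and transfer functions are bounded, as are all but a bounded number of eigenvalues of the input covariance. Then a number of matrix products independent of $N$ gives the means and covariances to any fixed cell-averaged accuracy, **for every wiring diagram** (Theorem 1). This holds in the stationary state for gains below one by a fixed margin, and at bounded times for any bounded gain.

Three further results accompany this one. Above gain one, the stationary problem is NP-hard (Proposition 1). For analytic transfer functions and input covariances of bounded norm, each individual statistic can be found to high accuracy in quasipolynomial time (Theorem 2). Finally, every label-blind closure of fixed order has an error floor at arbitrarily weak coupling (Proposition 2). These results concern what deterministic reduction can achieve in principle. Our constants are far too large for practical use.

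## II. NEURAL NETWORK MODEL

As in [1], the activity of cell $j=1,\dots,N$ obeys

$$\tau_j\frac{dx_j}{dt}=-x_j+\mu_j+\sigma_j\eta_j(t)+\sum_k g_{jk}F_k(x_k),\qquad \langle\eta_j(t)\eta_k(t')\rangle=c_{jk}\delta(t-t'), \tag{1}$$

with Gaussian white noises $\eta_j$ and $c_{jj}=1$. The firing rate is $F_j(x_j)$. Put $G=(g_{jk})$, $\Lambda=\operatorname{diag}(1/\tau_j)$ and $\Sigma=(c_{jk}\sigma_j\sigma_k)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_p$ for the $\ell^p$ norm of the singular values. Thus $\|\cdot\|_1$ is the trace norm. The symbol $\circ$ denotes the entrywise product.

By moving slopes into the columns of $G$, we take each $F_k$ to be 1-Lipschitz. The gain is then $\kappa=\|G\|$. Fix $K\ge2$ and assume:

**(A)** $1/K\le\tau_j\le K$, and $|\mu_j|,\ \sigma_j,\ \sup|F_j|\le K$.

**(B)** $\Sigma=BB^{\mathsf T}+VV^{\mathsf T}$, where $B$ is square, $\|B\|\le K$, and $V$ has $r\le K$ columns.

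Such a factorization exists when all but $r$ eigenvalues of $\Sigma$ are at most $K^2$. We take it as given. The columns of $V$ allow strong input shared by whole populations. We treat two cases:

**(S)** $\kappa\le1-1/K$, and $x$ has the stationary law, which exists and is unique by contraction.

**(T)** $\kappa\le K$, and $x=x(t)$ at a time $t\le K$, from a given initial state with $|x_j(0)|\le K$.

The goal is the mean $m$ and covariance matrix $\mathbf{Cov}$ of $y=(x,F(x))\in\mathbb R^{2N}$. Throughout, $C,c>0$ depend only on $K$.

We work with $T$ steps of the Euler scheme

$$X_{i+1}=X_i+h\Lambda\big(-X_i+\mu+GF(X_i)\big)+\sqrt h\,\Lambda(Bz_i+Vz_i'), \tag{2}$$

where $Th=t$ and the $z_i,z_i'$ are independent standard Gaussian vectors. In case (S), $X_0=0$ and we choose $t$.

**Lemma 1.** *Let $h\le c$.*

*(a) A product of $i\le T$ matrices of the form $I+h\Lambda(GD-I)$, with $D$ diagonal and $\|D\|\le1$, has norm at most $Ce^{-cih}$.*

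*(b) Adding terms $he_i+\sqrt h\,e_i'$ to Eq. (2) changes each state by at most $C\max_i|e_i|+C(\sum_i|e_i'|^2)^{1/2}$.*

*(c) The $L^2$ norms of $x$ and $X_i$ are at most $C\sqrt N$. With the same noise driving both, $\|x-X_T\|_{L^2}\le C\sqrt N(\sqrt h+e^{-ct})$. The last term is absent in case (T).*

Proofs not given in the main text are in section VIII.

## III. REDUCTION METHOD

**Theorem 1.** *There are a computable function $f(K,\epsilon)$ and a deterministic algorithm with the following property. For $0<\epsilon<1$ and every network satisfying (A), (B), and either (S) or (T), it returns estimates with*

$$|\hat m-m|\le\epsilon\sqrt N,\qquad \|\widehat{\mathbf{Cov}}-\mathbf{Cov}\|_1\le\epsilon N. \tag{3}$$

*It uses at most $f$ products of $N\times N$ matrices, $fN$ evaluations of transfer functions, and $fN^2$ further arithmetic operations.*

Equation (3) also resolves the weak covariances of dense networks, whose typical size is $N^{-1/2}$. Suppose $r=0$. Lemma 1 and the Gaussian Poincaré inequality give $\|\mathbf{Cov}\|\le C$. Symmetrize the estimate and clip its eigenvalues to $[0,C]$. By Lidskii's inequality this at most doubles the trace norm error. The squared errors of all entries then sum to at most $C\epsilon N$, so the root mean square error per entry is at most $C\sqrt{\epsilon/N}$.

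In the proof, *bounded* means bounded by a computable function of $K$, $\epsilon$ and any other named parameters, independently of $N$. *Bounded cost* means a cost of the form stated in the theorem.

### A. Preliminary replacements

For any two random vectors,

$$\|\mathbf{Cov}(y)-\mathbf{Cov}(y')\|_1\le\|y-y'\|_{L^2}\big(\|y\|_{L^2}+\|y'\|_{L^2}\big). \tag{4}$$

We may therefore change $y$ by $c\epsilon\sqrt N$ in $L^2$. Lemma 1 permits three such changes.

1. Replace $x$ by $X_T$, with $T$ bounded.
2. Replace each $F_j$ by its moving average over a short window. Then $F_j'$ has a bounded Lipschitz constant. It is a difference quotient of the original function, and the new $F_j$ can be approximated by Riemann sums.
3. Round the $rT$ coordinates of $z'$ to a bounded number of equally likely values. This is allowed because $\|V\|\le K\sqrt N$.

We treat each value of $z'$ separately and combine the results by the law of total covariance and Eq. (4). From now on $z'$ is deterministic.

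### B. Diagrams

A *diagram* is a finite multigraph $H$ with two terminal vertices $a,b$, possibly equal. Each oriented edge $e$ carries an $N\times N$ matrix $M_e$ with $\|M_e\|\le1$. The value of the diagram is the matrix

$$\Gamma_{jk}=\sum_{\iota:\ \iota(a)=j,\ \iota(b)=k}\ \prod_{e=vw}M_e\big(\iota(v),\iota(w)\big), \tag{5}$$

where $\iota$ assigns a cell to each vertex. If $a=b$, then $\Gamma$ is diagonal. A loop acts as a vertex weight of modulus at most one.

Let $H^+$ be $H$ with an extra edge $ab$. Call the diagram *admissible* if $H^+$ is connected and each of its edges lies on a cycle. The following bound is due to Mingo and Speicher [3].

**Lemma 2.** *An admissible diagram has $\|\Gamma\|\le1$.*

Direct evaluation of Eq. (5) costs a power of $N$ that grows with the diagram. The next lemma removes this growth and is the core of the method.

**Lemma 3.** *Given an admissible diagram of bounded size and $0<\delta<1$, one can find at bounded cost a matrix $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_1\le\delta N$.*

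*Proof.* We use induction on the number of vertices. Ignoring loops, take an ear decomposition of $H^+$. It starts from a cycle through the edge $ab$, or from the vertex $a$ if $a=b$. Each ear is a path with new interior vertices and with both ends, possibly equal, in the graph already built. Every intermediate graph is connected and has all its edges on cycles.

*No ears.* Then $H$ is a weighted path or a single vertex, and $\Gamma$ is a product of matrices.

*The last ear has an interior vertex.* This vertex is not a terminal, and it meets exactly two edges other than loops. Summing over its index replaces them by one edge, whose matrix is a product $M_1DM_2$ of norm at most one. The new diagram is admissible and has fewer vertices.

*The last ear is a single edge $e=vw$.* Here $v\ne w$. Write $M_e=S+R$, where $S$ keeps the entries of modulus greater than $\delta/2$. Let $\Gamma[R]$ be the value with $R$ in place of $M_e$.

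To bound $\Gamma[R]$, take any $Z$ with $\|Z\|\le1$ and put it on the edge $ab$. Then

$$\operatorname{tr}\big(Z^{\mathsf T}\Gamma[R]\big)=\sum_{j,k}R_{jk}\Theta_{jk},$$

where $\Theta$ is the value of $H^+-e$ with terminals $v,w$. Fix $j$, and add at $w$ a loop with weights $\operatorname{sign}\Theta_{jk}$, $k=1,\dots,N$. Move both terminals to $v$. This diagram is admissible, because $H^+-e$ is an intermediate graph of the decomposition. Its $(j,j)$ entry is $\sum_k|\Theta_{jk}|$, which is at most one by Lemma 2. Summing over $j$ and maximizing over $Z$ gives

$$\|\Gamma[R]\|_1\le\delta N/2 .$$

It remains to treat $S$. The rows and columns of $M_e$ have length at most one, so each row and column of $S$ has at most $4/\delta^2$ nonzero entries. Greedy coloring of these entries writes $S$ as a sum of at most $8/\delta^2$ matrices $DP$. Here $P$ is a permutation matrix and $D$ is diagonal with $\|D\|\le1$.

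For each summand, relabel the index at $w$ by the permutation. This permutes rows or columns of the incident matrices, and of the value if $w$ is a terminal. It preserves all norms. The edge $e$ now forces equal indices at $v$ and $w$, so we may identify these vertices. The result is admissible and has fewer vertices. Evaluate each of these diagrams by induction, with accuracy $\delta^3/16$. ∎

### C. From the network to diagrams

A *tree term* is a random vector in $\mathbb R^N$ built by the following rules, where $\|M\|\le1$:

- $Mz_i$ is a tree term, and so is any deterministic vector with entries in $[-1,1]$.
- If $Y,Y'$ are tree terms, then so are $Y\circ Y'$ and $M(Y-EY)$.

The centering is stored as a symbol, so $EY$ need not be known. A *tree polynomial* is a linear combination of tree terms. It has *bounded complexity* if its coefficients and the length of its formula are bounded.

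**Lemma 4.** *For tree terms $Y,Y'$ of bounded length, $\operatorname{diag}(EY)$ and $\mathbf{Cov}(Y,Y')$ are sums of boundedly many admissible diagrams of bounded size. These can be listed at bounded cost.*

Let $\nabla Y$ be the Jacobian of $Y$ in $z=(z_0,\dots,z_{T-1})$. For $p\ge2$ put

$$[Y]_p=\Big(\frac1N E\sum_j|Y_j|^p\Big)^{1/p}+\Big(\frac1N E\|\nabla Y\|_p^p\Big)^{1/p}. \tag{6}$$

The second term lets us carry high moments through a coupling matrix of which only the spectral norm is known.

**Lemma 5.** *Let $i\le T$, $p\ge2$ and $\delta>0$. At bounded cost one can find a vector $\hat x$ and tree polynomials $U,Y$ of bounded complexity such that*

$$|EX_i-\hat x|\le\delta\sqrt N,\qquad [X_i-EX_i-U]_p\le\delta,\qquad [F(X_i)-Y]_p\le\delta .$$

*Proof of Theorem 1.* Apply Lemma 5 with $i=T$, $p=2$ and small $\delta$. The vector $(\hat x+U,Y)$ is then within $3\delta\sqrt N$ of $(X_T,F(X_T))$ in $L^2$. Lemmas 4 and 3 give its covariance matrix to the required accuracy, and Eq. (4) applies.

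The same lemmas give $EF(X_T)$ with $\ell^1$ error at most $2\delta N$. Clipping the entries to $[-K,K]$ makes the Euclidean error at most $2\sqrt{K\delta N}$. Together with $\hat x$, this gives $\hat m$. ∎

## IV. EXAMPLE NETWORKS AND RESULTS

**Network I.** Let the couplings be independent centered Gaussians of variance $g^2/N$. Let $(c_{jk})$ be the normalized Gram matrix of a square Gaussian matrix, as in the all-to-all example of [1]. The two spectral norms tend to $2g$ and $4$. Under (A), Theorem 1 applies with high probability: at bounded times for every $g$, and in the stationary state for $g<1/2$. It still applies after training or any other change of the couplings that respects the gain bound.

**Network II.** A sparse or clustered matrix with bounded absolute row and column sums has bounded norm, and so does a correlation matrix of bounded bandwidth. A dense matrix of bounded norm may be added to the coupling. Input shared throughout each of $r$ brain regions is placed in $V$.

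Such networks cannot be handled by first separating strong synapses from weak ones. If $G$ is $\kappa N^{-1/2}$ times a symmetric Hadamard matrix, every synapse is weak, but $G^2=\kappa^2I$. This is why Lemma 3 looks for large entries again after forming products.

**Network III.** Let $J$ be positive definite, and take $\tau_j=1$, $F_j=\tanh$, $G=J$ and $\Sigma=2J$. The drift is $J\nabla\log p$, where

$$p(x)\propto e^{-\frac12(x-\mu)^{\mathsf T}J^{-1}(x-\mu)}\sum_{s\in\{\pm1\}^N}e^{s\cdot x}.$$

Hence $p$ is the stationary density. In the joint law of $(x,s)$, the spins follow the Ising model with partition function $Z(J)=\sum_s e^{\mu\cdot s+s^{\mathsf T}Js/2}$. Given $x$, they are independent with means $\tanh x_j$. Therefore

$$\frac{d}{d\beta}\log Z(\beta J)=\frac12\operatorname{tr}J+\frac12\sum_{j\ne k}J_{jk}\,E_{\beta J}[\tanh x_j\tanh x_k]. \tag{7}$$

This derivative is nondecreasing in $\beta$ and lies in $[0,N\|J\|/2]$. A Riemann sum with $q$ points thus gives $\log Z(J)$ to within $N\|J\|/(2q)$, starting from $Z(0)=\prod_j2\cosh\mu_j$.

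## V. THE GAIN ASSUMPTION

The number one in case (S) cannot be increased unless P = NP.

**Proposition 1.** *For every $\gamma>1$ there are $K$ and $\epsilon>0$ for which it is NP-hard to achieve Eq. (3) in the stationary state of networks satisfying (A) and (B), with $r=0$, $F_j=\tanh$ and $\kappa\le\gamma$.*

*Proof.* We use a theorem of Galanis, Kalavasis and Kandiros [4]. For each $\gamma'>1$ there is $\alpha>0$ such that it is NP-hard to approximate the zero-field partition function $Z(J)$ within a factor $e^{\alpha N}$, for symmetric $J$ with eigenvalues in an interval of length $\gamma'$.

Take $\gamma'<\gamma$. Adding a multiple of the identity changes $Z$ by a known factor, so we may suppose that $J$ is positive definite with $\|J\|\le\gamma$. Estimates satisfying Eq. (3) give $E[F(x)F(x)^{\mathsf T}]$ to within $4\epsilon N$ in trace norm. They therefore give Eq. (7) to within $4\gamma\epsilon N$. A Riemann sum with $\lceil1/\epsilon\rceil$ points gives $\log Z$ to within $5\gamma\epsilon N$. Choose $\epsilon<\min\{1,\alpha/(5\gamma)\}$. ∎

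This is a worst-case statement. If the statistics of a family of networks relax on a time scale independent of $N$, in the norms of Eq. (3), then case (T) gives their stationary values at any bounded gain. We do not prove such relaxation above gain one, where most of the simulations in [1] lie.

## VI. ACCURACY FOR INDIVIDUAL CELLS

Equation (3) allows a few cells to have large errors. Smooth transfer functions permit a guarantee for every cell, with explicit dependence on $\epsilon$.

**Theorem 2.** *Assume (A), (B) with $r=0$, and either (S) or (T). Suppose also that $|F_j^{(p)}(x)|\le K^pp!$ for all real $x$ and all $p\ge1$. For $0<\epsilon<1/2$ there is an explicit list of noise sequences $z$, depending only on $N,K,\epsilon$, such that averaging Eq. (2) over the list gives every entry of $m$ and $\mathbf{Cov}$ to within $\epsilon$. The length of the list and the total running time are at most*

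$$\exp\big(C\log^7(N/\epsilon)\big).$$

The derivative condition holds for $\tanh$. The proof splits the noise into small independent pieces. It shows that the response to one piece is close to a low-degree polynomial, outside an event whose probability is controlled by low-order moments. The expansion is made about the exact mean and is recentered at every order. Without recentering, small shifts in $N$ presynaptic rates could add up to an input shift larger by a factor $\sqrt N$.

**Corollary.** *Fix $\gamma<1$ and a bound on the external fields. The partition function of any Ising model whose interaction matrix has eigenvalues in an interval of length $\gamma$ can be approximated deterministically within a factor $e^{\epsilon}$, for $0<\epsilon<1/2$, in time $\exp O(\log^7(N/\epsilon))$.*

*Proof.* Shift $J$ so that it is positive definite with norm at most $(1+\gamma)/2$. Evaluate Eq. (7) at $\lceil N/\epsilon\rceil$ points, using Theorem 2 with accuracy $c\epsilon/N^2$. ∎

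## VII. DISCUSSION

Reduction methods for neural networks have mostly followed two paths. Moment closures and loop expansions apply to a given network, but generally come without error bounds [1, 5–8]. Mean field methods become accurate in large networks, but depend on a model of the wiring. Clark [9] recently derived the full covariance matrix for independent random couplings by a cavity argument. Wu et al. [10] give cumulant methods for feedforward networks with random weights.

Rigorous mean field results also cover certain delocalized deterministic matrices [11–13]. From that literature we borrow the strategy of approximating nonlinearities by polynomials and expanding in graphs. There, delocalization makes the complicated graphs negligible. Lemma 3 instead evaluates these graphs when they are not negligible. To our knowledge, Theorem 1 is the first reduction with arbitrarily small error, uniformly over all couplings of a given gain, at a fixed polynomial cost in $N$.

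The closest algorithmic work concerns polynomials of Gaussian variables. De and Servedio [14] approximate their distributions deterministically, at a cost whose exponent grows with the degree. The construction in Theorem 2, a sum of moment-matching vectors replaced one at a time, is due to Kane [15]. Our contribution is its analysis for recurrent networks.

Network III is the Hubbard–Stratonovich representation used by Bauerschmidt and Bodineau [16]. Randomized polynomial algorithms are known in the range of the Corollary [17], and deterministic quasipolynomial algorithms are known for random mean field spin glasses at high temperature [18]. The Corollary needs only the spectral condition and bounded fields.

Important limitations remain. The function $f$ comes from nested choices of accuracy and is astronomically large, so we make no claim to outperform Monte Carlo simulation. We do not know whether deterministic time polynomial in both $N$ and $1/\epsilon$ is possible. Input covariances with many large eigenvalues are not covered, nor are balanced networks whose mean coupling has unbounded norm.

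## VIII. APPENDIX: DERIVATIONS

### A. Proof of Lemma 1

Put $|v|_\tau^2=\sum_j\tau_jv_j^2$. Then

$$|v+h\Lambda(GD-I)v|_\tau^2\le|v|_\tau^2+\big(2h(\kappa-1)+Ch^2\big)|v|^2 .$$

In case (S), each factor contracts this norm by $1-ch$. In case (T), each expands it by at most $1+Ch$, and $Th\le K$. This proves (a).

We can write $F(X)-F(X')=D(X-X')$ with $D$ as in (a). If $X'$ solves Eq. (2) with added terms $p_s$, it follows that

$$|X_i-X_i'|\le Ce^{-cih}|X_0-X_0'|+C\sum_{s<i}e^{-c(i-s)h}|p_s|. \tag{8}$$

Summation and the Cauchy–Schwarz inequality give (b).

For (c), note that $|\mu+GF|\le C\sqrt N$ and $\operatorname{tr}\Sigma\le K^2N$. Solving for the linear decay term gives the $L^2$ bounds. Increments of $x$ over a time $h$ then have $L^2$ norm at most $C\sqrt{Nh}$. Since the drift is Lipschitz, the sampled process $x(ih)$ solves Eq. (2) with $\|p_s\|_{L^2}\le Ch\sqrt{Nh}$. Apply Eq. (8). ∎

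### B. Proof of Lemma 2

We include the argument of [3] in the form needed here. Treat loops as vertex weights. If $a=b$, attach a new terminal $b$ to $a$ by an identity edge.

Suppose $v$ is a cut vertex of $H^+$. Each component of $H^+-v$ sends at least two edges to $v$. Split $v$ into two vertices joined by an identity edge, giving each at least one edge from every component. A terminal stays with the edge $ab$. This preserves the value and admissibility, and reduces the number of cut vertices. We may therefore assume that there are none.

By the $st$-numbering theorem [19], the vertices can then be ordered from $a$ to $b$ so that every other vertex has both an earlier and a later neighbor. Give $a$ one extra incoming edge and $b$ one extra outgoing edge. A vertex with weights $\omega_j$, $p\ge1$ incoming edges and $q\ge1$ outgoing edges acts by

$$\sum_j\omega_j\,e_j^{\otimes q}(e_j^{\otimes p})^{\mathsf T},$$

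which has norm at most one. Processing the vertices in order writes $\Gamma^{\mathsf T}$ as a product of tensor products of these maps, identities, and the edge matrices or their transposes. ∎

### C. Proof of Lemma 4

Represent a tree term by a rooted tree. The term $Mz_i$ is a leg at a vertex, and a deterministic vector is a loop. An entrywise product identifies two roots. The operation $M(Y-EY)$ hangs the tree of $Y$ below a new root, by a centered edge carrying $M$.

Without centering, Wick's formula sums over pairings of legs. Pairing $Mz_i$ with $M'z_{i'}$ creates an edge carrying $\delta_{ii'}MM'^{\mathsf T}$.

Centering removes exactly the pairings in which, for some centered edge, all legs below it are paired among themselves. To see this, use induction on the number of centered edges, and pick one with no centered edge above it. The expectation is a sum of terms

$$E[(Y_k-EY_k)Q_k]=E[Y_kQ_k]-EY_k\,EQ_k ,$$

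where $Q_k$ collects the remaining factors. By induction, the last product consists of precisely the surviving pairings with no pair between $Y_k$ and $Q_k$.

In each surviving pairing, every tree edge therefore lies on a cycle. The pairing edges do too, since the tree is spanning. For $EY$, put both terminals at the root. For $\mathbf{Cov}(Y,Y')$, use the two roots. Subtracting $EY\,EY'^{\mathsf T}$ leaves only pairings that join the two trees, so the edge $ab$ also lies on a cycle. ∎

### D. Proof of Lemma 5

The Gaussian $L^p$ Poincaré inequality [20] states that

$$\|\phi-E\phi\|_{L^p}\le C\sqrt p\,\big\||\nabla\phi|\big\|_{L^p},\qquad p\ge2. \tag{9}$$

The rows $J_j$ of any matrix satisfy $\sum_j|J_j|^p\le\|J\|_p^p$. Applying these facts to $M\nabla Y$ gives the first inequality below. The product rule and Hölder's inequality give the second:

$$[M(Y-EY)]_p\le C\sqrt p\,\|M\|\,[Y]_p,\qquad [Y\circ Y']_p\le[Y]_{2p}[Y']_{2p}. \tag{10}$$

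We use induction on $i$, for all $p$ and $\delta$ at once. Put $u=X_i-EX_i$. Equation (2) gives

$$u=\sum_{s<i}(I-h\Lambda)^{i-1-s}\Big\{h\Lambda G\big(F(X_s)-EF(X_s)\big)+\sqrt h\,\Lambda Bz_s\Big\}.$$

Substituting the earlier tree polynomials and using Eq. (10) produces $U$ to any accuracy, in any norm $[\cdot]_p$.

Lemmas 4 and 3 applied to these polynomials give each $EF(X_s)$ with arbitrarily small average error. Clipping to $[-K,K]$ makes the root mean square error small too. Taking expectations in Eq. (2) then produces $\hat x$ to any accuracy.

It remains to construct $Y$. By Lemma 1(b), $\|\nabla u\|\le C$. Gaussian concentration gives $Ee^{cu_j^2}\le2$ for all $j$, and every $[u]_p$ is bounded. We make three choices, in the following order.

*The center.* Both $F$ and $F'$ are bounded and have bounded Lipschitz constants. Hence $[F(X_i)-F(\hat x+u)]_p^p$ is at most a bounded multiple of

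$$\frac1N\sum_j\min\{1,|EX_{i,j}-\hat x_j|\}^p\le\frac{|EX_i-\hat x|^2}{N}.$$

Choose $\hat x$ so that $[F(X_i)-F(\hat x+u)]_p\le\delta/3$.

*The polynomials.* Put $\varphi_j(v)=F_j(\hat x_j+v)$. Let $q_j'$ interpolate $\varphi_j'$ at $d+1$ Chebyshev points of $[-R,R]$, where $d=\lceil R^{3/2}\rceil$. Choose $q_j(0)$ within $1/R$ of $\varphi_j(0)$.

For a Lipschitz function the interpolation error is $O(R\log d/d)$ [21]. For large $R$ we thus have $|q_j'|\le2$ on the interval. The extremal property of Chebyshev polynomials gives $|q_j'(v)|\le2(2|v|/R)^d$ outside it. Since $d=o(R^2)$, these bounds and integration from $0$ show that, for each $\lambda>0$,

$$\sup_{j,v}e^{-\lambda v^2}\big(|\varphi_j-q_j|+|\varphi_j'-q_j'|\big)(v)\longrightarrow0\qquad(R\to\infty),$$

at a rate independent of $N$ and $\hat x$. Taking $\lambda=c/p$ shows that a bounded $R$ gives $[F(\hat x+u)-q(u)]_p\le\delta/3$. The degrees and coefficients of the $q_j$ are bounded.

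*The argument.* With $q$ fixed, telescope each difference of entrywise powers of $u$ and $U$. By Eq. (10), $[q(u)-q(U)]_p\le\delta/3$ once $[u-U]_{2^{d+1}p}$ is below a computable threshold independent of $N$. Choose $U$ accordingly. Then $Y=q(U)$ is the required tree polynomial. ∎

### E. Proof of Theorem 2

The entries of $m$ are at most $C\sqrt N$. After dividing $\epsilon$ by $C\sqrt N$, it suffices to approximate first and second moments. By Lemma 1(c), we may use Eq. (2) with $T$ polynomial in $N/\epsilon$.

Put $n=NT$. By increasing $T$, assume that $n\ge N/\epsilon$ and that $n$ exceeds any constant needed below. Let $\ell$ be the least even integer with $2^{-\ell}\le n^{-100}$, and let $g$ be standard Gaussian in $\mathbb R^n$.

**The list.** Say that a random vector $\xi$ *imitates* $g$ if

$$|EP(\xi)-EP(g)|\le2^{-\ell}\|P(g)\|_{L^2}\quad\text{for all polynomials of degree at most }k=\ell^2. \tag{11}$$

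Expansion in Hermite polynomials shows that the absolute coefficients of $P$ sum to at most $(n+1)^kk!\,\|P(g)\|_{L^2}$. It is therefore enough that the coordinates of $\xi$ be $k$-wise independent, with their first $k$ moments within $n^{-Ck}$ of the Gaussian values.

The uniform law on rational approximations of $2^b$ Gaussian quantiles has such moments for $b=O(k\log n)$. Evaluating a random polynomial of degree less than $k$ over the field with $2^b$ elements gives $k$-wise independence from $2^{bk}$ seeds.

Our list consists of all values of

$$z=s(\xi_1+\dots+\xi_L),\qquad s=L^{-1/2},$$

for independent copies $\xi_l$. Here $L$ is a large constant multiple of $\ell^2$. The list has length $2^{bkL}=\exp O(\ell^7)$. Rounding errors in running Eq. (2) are controlled by Lemma 1(b).

**One replacement.** Fix $z^0\in\mathbb R^n$. Let $X(\xi)=(X_1,\dots,X_T)$ be the trajectory with noise $z^0+s\xi$. For $v=(v_1,\dots,v_T)$ write $|v|_*=\max_i|v_i|$, and let $|v|_\infty$ be its largest absolute entry. Put

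$$\bar X=EX(g),\qquad u=X(\xi)-\bar X,\qquad R(v)=F(\bar X+v)-F(\bar X)-F'(\bar X)\circ v .$$

Subtracting from Eq. (2) its Gaussian expectation gives

$$u=s\mathcal L\xi+\mathcal A\big(R(u)-ER(u(g))\big). \tag{12}$$

The linear maps $\mathcal L,\mathcal A$ solve the recursion linearized at $\bar X$. By Lemma 1(a), $|\mathcal L\xi|_*\le C_0|\xi|$ and $|\mathcal Av|_*\le C_0|v|_*$, with $C_0$ depending only on $K$.

For $|v|_\infty<1/K$ we have $R(v)=\sum_{p\ge2}a_p\circ v^{\circ p}$, where $|a_p|_\infty\le K^p$. Fix $\rho\le1/(8K)$, depending only on $K$, such that each component of $R$ is $1/(4C_0)$-Lipschitz on $[-2\rho,2\rho]$.

**A centered expansion.** Put $u^{(1)}=s\mathcal L\xi$. For $2\le d\le\ell$ define

$$v^{(d)}=\sum_{p\ge2}\ \sum_{d_1+\dots+d_p=d}a_p\circ u^{(d_1)}\circ\cdots\circ u^{(d_p)},\qquad u^{(d)}=\mathcal A\big(v^{(d)}-Ev^{(d)}(g)\big),$$

with all $d_i\ge1$. Each $u^{(d)}$ is a polynomial of degree at most $d$ with Gaussian mean zero.

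Put $q_d=2\ell^2/d\ge2\ell$. Let $\gamma_d$ be the $L^{q_d}$ norm of the operator norm of $\nabla u^{(d)}(g)$, from $|\cdot|$ to $|\cdot|_*$. Equation (9) gives

$$\big\||u^{(d)}(g)|_\infty\big\|_{L^{q_d}}\le Cn^{1/q_d}\sqrt{q_d}\,\gamma_d\le C_1\ell\gamma_d=:b_d ,$$

for an absolute constant $C_1$. The product rule and Hölder's inequality yield

$$b_1\le C_0C_1\ell s,\qquad b_d\le C_0\sum_{p\ge2}pK^p\sum_{d_1+\dots+d_p=d}b_{d_1}\cdots b_{d_p}.$$

Thus $S_d=\sum_{d'\le d}(2/\rho)^{d'}b_{d'}$ obeys $S_d\le S_1+C_0\sum_{p\ge2}p(KS_{d-1})^p$. Choose $0<\beta\le1$ with $C_0\sum_{p\ge2}p(K\beta)^p\le\beta/2$. Then choose $L/\ell^2$ large enough that $S_1\le\beta/2$. Induction gives $S_d\le\beta$, so

$$b_d\le(\rho/2)^d. \tag{13}$$

Let $\mathcal E$ be the set of $\xi$ for which $|u^{(d)}|_\infty\le\rho^d$ for all $d\le\ell$. Apply Eq. (11) and Markov's inequality to the $\ell$th power of each entry of $u^{(d)}$. For $g$, and for every imitating vector,

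$$\Pr(\mathcal E^c)\le2n\sum_{d\ge1}2^{-d\ell}\le n^{-98}. \tag{14}$$

Put $U(\zeta)=\sum_{d\le\ell}\zeta^du^{(d)}$, $U=U(1)$ and $v=\sum_{2\le d\le\ell}v^{(d)}$. On $\mathcal E$, for complex $|\zeta|\le2$, we have $|U(\zeta)|_\infty\le1/(2K)$. The series $R(U(\zeta))$ then has entries of modulus at most one. Its coefficients through order $\ell$ are the $v^{(d)}$, so Cauchy's estimate gives

$$|R(U)-v|_\infty\le2^{-\ell}\quad\text{on }\mathcal E. \tag{15}$$

**The centering is accurate.** Put $\omega=R(u)-v$ and take $\xi=g$. Then $u-U=\mathcal A(\omega-E\omega)$.

The entries of $u$ are centered and $Cs$-Lipschitz. So $|u|_\infty\le2\rho$ except with probability $2ne^{-c\ell^2}\le n^{-98}$. When this bound holds and $g\in\mathcal E$,

$$|\omega|_*\le\frac{|u-U|_*}{4C_0}+\sqrt n\,2^{-\ell}.$$

Also $\||\omega|_*\|_{L^4}\le n$, by Eq. (13) and the entrywise bound $|R(u)|\le2|u|$. Using Hölder's inequality on the exceptional event gives

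$$\big\||\omega|_*\big\|_{L^2}\le\tfrac12\big\||\omega|_*\big\|_{L^2}+\sqrt n\,2^{-\ell}+n(2n^{-98})^{1/4}.$$

Hence $|E\omega(g)|_*\le n^{-22}$.

Now let $\xi$ be *any* point of $\mathcal E$. The vector $U$ solves Eq. (12) with the extra term $v-R(U)+E\omega(g)$ inside $\mathcal A$. Thus $\bar X+U$ solves Eq. (2) with $h\Lambda G$ times this term added. Lemma 1(b) and Eq. (15) give

$$|X(\xi)-\bar X-U|_*\le n^{-21}\quad\text{on }\mathcal E. \tag{16}$$

**Observables.** Let $\phi(X)$ be one entry of $(X_T,F(X_T))$, or a product of two. Put $W=(1+|\bar X|_\infty)^2$. Let $P(\xi)$ be the sum of the Taylor coefficients in $\zeta$ of $\phi(\bar X+U(\zeta))$, through order $\ell$. This is a polynomial of degree at most $\ell$.

Cauchy's estimate and Eq. (16) give $|\phi(X)-P|\le CWn^{-21}$ on $\mathcal E$. Hölder's inequality and Eq. (13) give $\|P(g)\|_{L^4}\le CW$. By Eq. (11), $\|P(\xi)\|_{L^2}\le CW$ for an imitating vector. Lemma 1(b) gives $|u|_*\le C(|\xi|+\sqrt n)$, and hence $\|\phi(X(\xi))\|_{L^2}\le CWn$.

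Use Eq. (14) and Cauchy–Schwarz on $\mathcal E^c$, and then apply Eq. (11) to $P$. The result is

$$|E\phi(X(\xi))-E\phi(X(g))|\le CWn^{-21}.$$

Finally, replace $\xi_1,\dots,\xi_L$ by Gaussian vectors one at a time, with $z^0$ equal to $s$ times the sum of the others. Lemma 1 gives $|\bar X|_\infty\le C(\sqrt n+|z^0|)$, so $EW\le CLn$. The total error is at most $CL^2n^{-20}\le\epsilon/2$. After all the replacements, $z$ is standard Gaussian. ∎

## IX. APPENDIX: ALTERNATIVE REDUCTION APPROACHES

We now return to the moment closures considered in [1]. A *closure of order $k$* is a recipe that builds arrays indexed by $k$-tuples of cells. It starts from $g_{j_1j_2}$, $\Sigma_{j_1j_2}$ and $\delta_{j_1j_2}$, and may repeatedly:

- rearrange or identify indices;
- sum over one index;
- apply entrywise any function of earlier arrays and of the parameters $(\tau,\mu,F)$ of the indexed cells.

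The predicted rate of cell $j$ is an entry at $(j,\dots,j)$, or a limit of such entries. These recipes ignore cell labels. Iterating the equations of [1] from the uncoupled values is a closure of order three. The coloring step in Lemma 3 lies outside this class.

**Proposition 2.** *For every $k\ge2$ and $\kappa_0>0$ there are $K$ and $\epsilon_0>0$ with the following property. For arbitrarily large $N$ there are two networks satisfying (A), (B) and (S), with independent inputs and gain at most $\kappa_0$, such that every closure of order $k$ has Euclidean firing rate error at least $\epsilon_0\sqrt N$ on one of them.*

*Proof.* We adapt the parity construction of Cai, Fürer and Immerman [22]. Take the complete graph on $k+1$ vertices, with a charge $q_v\in\mathbb F_2$ at each vertex. Build three layers of cells, all with $\tau=1$ and $\mu=0$.

- Each edge $e$ has two source cells $(e,0)$ and $(e,1)$, with $F(x)=x$. Only source cells receive noise, and their noises are independent and identically distributed.
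- Each vertex $v$ has middle cells $(v,\alpha,s)$, with $F(x)=x^k$. Here $\alpha$ assigns bits with sum $q_v$ to the edges at $v$, and $s$ assigns them signs. This cell receives weight $s_e$ from $(e,\alpha_e)$.
- Each $s'\in\{\pm1\}^{k+1}$ has an output cell, with $F(x)=x^{k+1}$. It receives weight $s'_v\prod_es_e$ from $(v,\alpha,s)$.

*The true rates differ.* Let $\zeta_{e,a}(t)=\int_0^\infty e^{-t'}x_{e,a}(t-t')\,dt'$. These are independent centered Gaussian processes with a common positive covariance function. Put

$$\pi_v=\sum_\alpha\int_0^\infty e^{-t}\prod_{e\ni v}\zeta_{e,\alpha_e}(-t)\,dt .$$

Apply the identity $\sum_s(\prod_is_i)(\sum_{i\le d}s_ia_i)^d=2^dd!\prod_ia_i$ to both nonlinear layers. It shows that $\sum_{s'}(\prod_vs_v')\,EF(x_{s'})$ is a positive multiple of $E\prod_v\pi_v$.

A term in this expectation is positive if the two ends of every edge choose the same bit, and is zero otherwise. Such choices exist when all charges vanish. They are impossible when exactly one vertex is charged. Hence some output rate differs between the uncharged network $\mathcal N^0$ and the network $\mathcal N^v$ charged at $v$.

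By dominated convergence, the difference persists when the arguments of the transfer functions are truncated to a large interval. Since the network is feedforward, we can then rescale activities and rates layer by layer, making every $F$ 1-Lipschitz and the gain as small as we wish.

*The predictions agree.* We claim that each array agrees in $\mathcal N^0$ and $\mathcal N^v$ on all tuples with no middle cell at $v$. We prove this by induction on the recipe, for all $v$ at once. Only summation needs an argument.

Fix the other $k-1$ indices. The summands agree by induction unless the summed cell is a middle cell at $v$. Choose $w\ne v$ such that no fixed index is a middle cell at $w$ or a source on $vw$. This is possible because each fixed index excludes at most one of the $k$ choices.

By induction, the remaining summands in $\mathcal N^0$ equal those in $\mathcal N^w$. Flipping all bits belonging to the edge $vw$ is an isomorphism from $\mathcal N^w$ to $\mathcal N^v$. It preserves the fixed indices and matches the middle cells at $v$ bijectively. The sums therefore agree, which proves the claim. In particular, the predicted output rates coincide.

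The same induction applies to any number of disjoint copies, with one charged vertex per copy. The true rates then differ by a fixed amount on a fixed fraction of the cells, while the predictions there agree. ∎

Higher order closures may well improve on the equations of [1]. However, no fixed order reaches every accuracy, whereas Theorem 1 does so without raising the exponent of $N$.
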